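# What Does It Take to Make Private Learning Hard?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kasiviswanathan, Lee, Nissim, Raskhodnikova and Smith showed that differential privacy costs a PAC learner only polynomially many samples, and asked whether it can cost superpolynomial time. The published separations rest on assumptions close to program obfuscation. For private query release, by contrast, one-way functions and garbled circuits are enough.

We explain this difference. We give an oracle that supplies trapdoor permutations, collision-resistant hashing, identity-based encryption, and garbling of circuits that call any of these, including garbling itself. Every learner that is correct for all implementations of this oracle can be made $\epsilon$-differentially private with polynomial overhead in samples and queries. Hence these primitives give no black-box separation of private from non-private learning, even when a construction may garble their code. The same algorithm shows that every perfectly correct traitor tracing scheme for $N$ users built from them takes time $N^{\Omega(1)}$.

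## 1 Introduction

A learning algorithm is differentially private if no single training example has much influence on the distribution of its output. Kasiviswanathan et al. [17] introduced this model and proved that a finite concept class can be learned privately from a number of samples logarithmic in its size. Their learner scores every concept, so it may take exponential time. They asked for a class that is efficiently learnable, but not efficiently and privately.

Bun and Zhandry [7] found one, assuming a strong form of order-revealing encryption. Bun, Cohen and Desai [6] strengthened the separation under assumptions comparable to obfuscation.

**Which assumptions are needed?** Neighboring questions have been settled from one-way functions alone. They separate PAC learning from online learning [2], and private learning from online learning [5]. They also rule out efficient private release of exponentially many counting queries [18]. The last result uses garbled circuits, which can take the *code* of a primitive as input. That technique has overcome black-box barriers before [9], so a convincing barrier has to account for it. We ask whether such generic tools can make private learning hard.

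### 1.1 Our Contributions

We model generic cryptography by a family of *admissible* oracles (Section 2.3). Each one implements trapdoor permutations, hashing, identity-based encryption (IBE), and garbling of circuits with oracle gates. A random one implements them securely.

**(1) A Generic Private Learner with Few Queries.** Any PAC or agnostic learner that is correct for every admissible oracle can be made $\epsilon$-differentially private, using polynomially many samples and oracle queries (Theorems 4.2 and 5.1).

**(2) A Barrier to Separating Private from Non-private Learning.** No black-box reduction bases such a separation on these primitives, even if the construction garbles their code recursively (Corollary 5.2). There is also an oracle relative to which efficient learning and efficient private learning coincide, while the primitives are secure at infinitely many lengths (Theorem 5.3).

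**(3) A Lower Bound for Traitor Tracing.** In a perfectly correct, fully collusion-resistant scheme for $N$ users built from these primitives, one of setup, key generation, encryption and decryption takes time $N^{\Omega(1)}$ (Theorem 5.4). Keys may depend on the oracle, and decryption may be adaptive. The tracer may be unbounded and may read the decoder's code.

#### 1.1.1 Implications

**Learning differs from query release.** A private data release must answer queries it has never seen. A learner sees examples from the distribution on which it will be tested. Our algorithm uses those examples to discover, privately, which oracle queries matter.

**What is not proved.** Our results concern oracles and reductions. They give no polynomial-time private learner in the unrelativized world. We require correctness for every implementation, as in the usual definition of a fully black-box construction [19]. We do not handle learners that are correct only for most oracles, or tracing schemes with decryption error. The tracing bound is on running time rather than on key or ciphertext length, and its exponent is small.

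#### 1.1.2 Techniques

The learner of [17] cannot be run directly, since scoring exponentially many hypotheses takes exponentially many queries. We instead learn a public procedure that attaches to each example $x$ a short list $V(x)$ of oracle answers. Hypotheses that read only $(x,V(x))$ can then be scored with no further queries.

To decide what belongs in $V(x)$, we run the non-private learner while *inventing* every answer not on the lists. The learner is correct for all oracles. So it can be misled only by asking one of a few *critical* queries, tied to the computation that labeled an example.

We cannot recognize the critical queries. But there are few of them, so if they are asked often, then some of them recur in independent runs on the same example. Recurring queries can be recognized, and we privately learn to predict them. After polynomially many rounds, the invented answers are harmless.

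Garbling adds two difficulties. Evaluating a garbled circuit makes hidden queries, and there are exponentially many ways to evaluate it. We handle both by treating each wire label as a critical query. Once the relevant labels are on the list, either they determine a single evaluation or the circuit can be opened.

### 1.2 Related Work

The closest work is that of Tang and Zhang [20]. They use a query-efficient private algorithm to show that random-oracle traitor tracing requires (key length)·(ciphertext length)$^2\ge\tilde\Omega(N)$, provided that user keys are generated without the oracle. We take from them the plan of proving a barrier by designing such an algorithm. Our bound is incomparable to theirs: it measures time, but drops the restriction on keys and covers public-key primitives and garbling.

Traitor tracing is due to Chor, Fiat and Naor [8], and its connection to privacy to Dwork et al. [10]. Schemes with polylogarithmic-size keys and ciphertexts follow from learning with errors [14], and from attribute-based encryption for circuits [21].

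The principle that a simulation either succeeds or discovers part of a short certificate goes back to Blum and Impagliazzo [3]. It underlies attacks on perfectly complete key agreement [4]. Learning likely queries is the method of [16, 1]. Oracles that capture non-black-box techniques appear in [4, 12]. We follow Garg, Hajiabadi, Mahmoody and Mohammed [11] in weakening the garbling oracle so that it can be opened after misuse. Cash and Zhang [13] rule out ideal order-revealing encryption in idealized models, which blocks one particular route to a separation. The exponential mechanism, on which the learner of [17] rests, is due to McSherry and Talwar [15].

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. Logarithms are base 2, and $\epsilon\le1$ throughout.

### 2.1 Differential Privacy

An algorithm $\mathcal M$ is *$\epsilon$-differentially private* if $\Pr[\mathcal M(\mathrm z)\in S]\le e^\epsilon\Pr[\mathcal M(\mathrm z')\in S]$ for all sets $S$ and all databases $\mathrm z,\mathrm z'$ differing in one entry. For an oracle algorithm, this must hold for each fixed oracle. As usual, only the output is released.

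**Lemma 2.1 (Private selection [17, Theorem 3.4]).** *Let $\mathcal G$ be a finite set of candidates, each assigning a loss in $\{0,1\}$ to every record. There is an $\epsilon$-differentially private algorithm with the following guarantee. Given*
$$O\big((\log|\mathcal G|+\log\tfrac1\beta)\cdot\max\{\tfrac1{\epsilon\gamma},\tfrac1{\gamma^2}\}\big)$$
*i.i.d. records, with probability at least $1-\beta$ it outputs a candidate whose expected loss is within $\gamma$ of the minimum.*

To obtain this form, regard each candidate's loss as a concept and label every record 0. The algorithm samples a candidate with probability proportional to $\exp(-\epsilon\cdot\text{total loss}/2)$. We call $\gamma$ the *accuracy* of the selection.

### 2.2 Preliminaries from Learning Theory

Let $\mathcal D$ be a distribution on labeled examples $z=(x,y)\in\{0,1\}^d\times\{0,1\}$, and let $\mathit{err}(f)=\Pr_{\mathcal D}[f(x)\ne y]$. An *agnostic learner* for a class $\mathcal C$ takes $\mathrm{poly}(d,1/\alpha,\log(1/\beta))$ samples from any $\mathcal D$. With probability at least $1-\beta$, it outputs a hypothesis of error at most $OPT+\alpha$, where $OPT=\min_{f\in\mathcal C}\mathit{err}(f)$. A *PAC learner* need only succeed when $OPT=0$. A private learner may also depend polynomially on $1/\epsilon$. A learner is *efficient* if it and its hypotheses run in polynomial time.

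Our concept classes are *polynomially evaluable*. That is, for some polynomial-time oracle algorithm $\mathsf{Ev}$,
$$\mathcal C_d^O=\{\mathsf{Ev}^O(\phi,\cdot):\phi\in\{0,1\}^{\mathrm{poly}(d)}\}.$$

### 2.3 An Oracle for Generic Cryptography

**Tables.** At each *level* $\lambda\ge1$ there are *tags*
$$\mathsf a,\quad(\mathsf a,p),\quad((\mathsf a,p),\mathit{id}),\quad\mathsf g,\quad(\mathsf g,h),\qquad\text{where }p,\mathit{id},h\in\{0,1\}^\lambda .$$
Each tag $t$ has a permutation $P_t$ of $\{0,1\}^\lambda$. The *key* of the tag $(t,w)$ is $P_t^{-1}(w)$.

Fix distinct strings $\langle i,b\rangle\in\{0,1\}^\lambda$ for $i\in[\lambda]$ and $b\in\{0,1\}$. We call $h$ a *handle*, and $P_{(\mathsf g,h)}^{-1}(\langle i,b\rangle)$ its *label* of color $b$ on wire $i$. There is also a table of entries $E(h,c)\in\{0,1\}^{\le\lambda}\cup\{\bot\}$, indexed by $c\in\{0,1\}^{\le\lambda}$.

**Queries.** There are four kinds. Each check below is a Fwd query, and a failed check yields $\bot$.

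- $\mathrm{Fwd}(t,u)$ returns $P_t(u)$.
- $\mathrm{Inv}((t,w),v,s)$ checks that $P_t(s)=w$ and returns $P_{(t,w)}^{-1}(v)$.
- $\mathrm{Eval}(h,\ell_1,\dots,\ell_r)$, for $r\le\lambda$, checks that each $\ell_i$ is a label of $h$ on wire $i$. It returns $E(h,c)$, where $c$ lists their colors.
- $\mathrm{Open}(h,i,\ell_0,\ell_1)$ checks that each $\ell_b$ is the label of $h$ of color $b$ on wire $i$. It returns $P_{\mathsf g}^{-1}(h)$.

A string $u\in\{0,1\}^\lambda$ is *valid* if it consists of four blocks $(s,\mu,G,0^{\lambda/4})$ of equal length, where $G$ describes a circuit with the following properties. It has $r\le\lambda/4$ inputs and at most $\lambda$ outputs. It may have oracle gates of all four kinds, whose levels sum to at most $\lambda/4$.

The entry $E(h,c)$ is *forced* if $P_{\mathsf g}^{-1}(h)$ is valid and $|c|=r$. Otherwise it is *free*.

**Definition 2.2 (Admissible oracle).** An oracle $O$ is *admissible* if every forced entry satisfies $E(h,c)=G^O(c\oplus\mu_{1..r})$.

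The gates of $G$ have lower level than $h$. So any choice of permutations and free entries determines a unique admissible oracle.

**The primitives.** Every admissible oracle implements the following with perfect correctness. Here $s$ is random and $p=P_{\mathsf a}(s)$.

- *Trapdoor permutation:* $P_{(\mathsf a,p)}$, with trapdoor $s$.
- *Hash function:* the first $\lambda/2$ output bits of $P_{(\mathsf a,p)}$.
- *IBE:* identities are strings ending in $\lambda/2$ zeros. The key of $\mathit{id}$ is $P_{(\mathsf a,p)}^{-1}(\mathit{id})$. To encrypt a bit, apply $P_{((\mathsf a,p),\mathit{id})}$ to a random string beginning with that bit.
- *Garbling:* choose a random valid $u$ containing $G$, and publish $h=P_{\mathsf g}(u)$. Encode the value $b$ on wire $i$ by the label of color $b\oplus\mu_i$.

Garbling promises nothing to a party who holds both labels of a wire, so Open does not violate its security. Appendix A shows that all four primitives are secure when the permutations are random and the free entries are $\bot$.

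**Efficiency measures.** The *cost* of a computation is the sum of the levels of its queries. An algorithm is *$T$-bounded* if it always has cost at most $T$ and tosses at most $T$ coins. An algorithm that runs in time $T$ is $T$-bounded.

## 3 Emulating the Oracle

Fix an admissible oracle $O$. In this section we show how to imitate it from partial information, and identify the queries on which the imitation can fail.

A *fact* is a true statement of the form "$P_t(u)=v$" or "$E(h,c)=e$". The *handle fact* of $h$ is the fact $P_{\mathsf g}(u)=h$. *Label facts* and *key facts* are defined likewise. A query *reveals* the facts read by its checks and, if they pass, the fact that it returns. An Eval query does not reveal the facts used inside $G$.

A *certificate* is the set of facts revealed by queries of total cost at most $T$. A *view* is an ordered list of facts with two properties:

1. With each fact about $E(h,c)$, it contains the label facts for $c$.
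2. If it contains both label facts for some wire of $h$, it contains the handle fact of $h$.

Facts revealed by queries have the first property. Calls to Open restore the second.

> **The emulator $\mathrm{Em}(\rho)$, for a set of facts $\rho$**
>
> 1. Maintain partial permutations, initialized from $\rho$. Perform all checks with them.
> 2. When a missing value of some $P_t$ or $P_t^{-1}$ is needed for Fwd, Inv or Open, sample it uniformly from the unused strings and store it.
> 3. Suppose an Eval query passes its checks. If the stored value of $P_{\mathsf g}^{-1}(h)$ exists and makes the entry forced, run $G$ and emulate its gates. Otherwise return the value of $E(h,c)$ given in $\rho$, or $\bot$ if there is none.

The emulator never calls $O$. Its *log* lists all the queries it processes, including checks and gates. A query of level $\lambda$ contributes at most $3\lambda$ entries at its own level, and hence at most $4\lambda$ in all, by induction. So the log of a $T$-bounded algorithm has at most $Q=4T$ entries.

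Each sample is drawn by reducing $2\lambda$ random bits modulo the number of choices. It is then within statistical distance $2^{-\lambda}$ of uniform.

### 3.1 Critical Queries

Given a certificate $C$ and a view $V$, let $\bar C$ be the smallest superset of $C$ closed under three rules.

- **(K)** A fact about $P_{(t,w)}$ brings in the key fact of $(t,w)$. In particular, a fact about $P_{(\mathsf g,h)}$ brings in the handle fact of $h$.
- **(H)** The handle fact of $h$ brings in all $2\lambda$ label facts of $h$. It also brings in the *first* fact in $V$ about a forced entry of $h$, if there is one.
- **(E)** A fact about $E(h,c)$ brings in the handle fact of $h$. If the entry is forced, it also brings in all facts revealed by the gates of the computation $G^O(c\oplus\mu_{1..r})$.

A *direct query* for a fact is a query that passes its checks under $O$ and returns that fact. Keys and labels are unique. So a fact has at most two direct queries, apart from the $\lambda$ Open queries for a handle fact.

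**Definition 3.1 (Critical queries).** The following queries are *critical* for $(C,V)$:

- (a) The direct queries for facts in $\bar C\setminus V$.
- (b) The Eval query for a forced entry of $h$ whose label facts are all in $V$, provided that the handle fact of $h$ lies in $\bar C\setminus V$ and that $V$ contains no forced entry of $h$.

By the second property of views, there is at most one query of type (b) per handle. Define the potential $\Phi(C,V)=|\bar C\cap V|$, and let $B=12T$.

**Lemma 3.2.** *We have $|\bar C|\le B$, and there are at most $3B$ critical queries. If a view $V'$ is obtained by appending facts to $V$, then $\Phi(C,V')\ge\Phi(C,V)$. The inequality is strict if $V'$ contains the facts revealed by a critical query.*

*Proof.* Each rule has a single premise. So it suffices to show that the closure of one query of level $\lambda$ has at most $12\lambda$ facts.

At its own level, the query involves either at most three facts under the tag $\mathsf a$, or a single handle. In the second case the closure contains the checks, the handle fact, $2\lambda$ label facts, and at most two entries of $E$. There is at most one entry unless the query is Eval. This gives at most $6\lambda$ facts. Each entry adds gates of total level at most $\lambda/4$. By induction, the total is at most $6\lambda+2\cdot12\cdot\lambda/4=12\lambda$.

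Direct queries other than Open number at most $2B$. Each handle adds at most $\lambda+1$ further critical queries, which we charge to its $2\lambda$ label facts.

Appending to $V$ does not change which entry of a handle comes first. So $\bar C$ can only grow, and the same holds for $\Phi$. A query of type (a) adds an element of $\bar C\setminus V$ to the view. After a query of type (b), the view has a first forced entry of $h$. That entry is new, and (H) places it in the closure. ∎

### 3.2 The Emulation Lemma

Let $U$ be the set of all facts of level at most $\lambda_0$. It can be found at cost $2^{O(\lambda_0)}$.

**Lemma 3.3 (Emulation).** *Let $C_1,\dots,C_k$ be certificates, and let $V_1,\dots,V_k$ be views of length at most $v$. Put $\rho=U\cup\bigcup_jV_j$ and $F=k(v+B)+Q$, and suppose that $2^{\lambda_0/4}\ge5QF/\alpha$.*

*There is a distribution on admissible oracles $O'$, symmetric in the pairs $(C_j,V_j)$, with the following properties.*

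1. *Every fact in $U\cup\bigcup_jC_j$ holds in $O'$.*
2. *The runs of any $T$-bounded algorithm with $O'$ and with $\mathrm{Em}(\rho)$ can be coupled so that, except with probability $\alpha$, either the outputs agree or the log contains a query critical for some $(C_j,V_j)$.*

*Proof.* Let $\rho^+=\rho\cup\bigcup_j\bar C_j$. Choose the permutations of $O'$ uniformly, subject to $\rho^+$. Give each free entry of $O'$ its value in $\rho^+$ if it has one, and $\bot$ otherwise. Then $O'$ agrees with $O$ up to level $\lambda_0$.

We show by induction on the level that all facts in $\bar C_j$ hold in $O'$. Facts about permutations hold by construction. For a fact about $E(h,c)$, the handle fact is in $\bar C_j$, so $O$ and $O'$ agree on whether the entry is free. A free entry is copied. For a forced entry, (E) and the induction hypothesis show that $G$ receives the same answers under both oracles. This proves part 1.

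The same induction shows that $\mathrm{Em}(\rho^+)$ answers a direct query for a fact in $\bar C_j$ correctly, without sampling anything. We prove part 2 in two steps.

*From $O'$ to $\mathrm{Em}(\rho^+)$.* Let $\mathrm{Em}(\rho^+)$ take its samples from the permutations of $O'$, so that they are exactly uniform. It answers as $O'$ does, unless it receives an Eval query on a handle whose preimage is valid but not yet stored. Such a handle has level $\lambda>\lambda_0$. Given the emulator's history, its preimage is uniform among at least $2^\lambda-F\ge2^{\lambda-1}$ strings, of which at most $2^{3\lambda/4}$ are valid. So this step fails with probability at most $2Q\cdot2^{-\lambda_0/4}$.

*From $\mathrm{Em}(\rho^+)$ to $\mathrm{Em}(\rho)$.* Run the two emulators together until $\mathrm{Em}(\rho)$ logs a critical query. We maintain that they have given the same answers and sampled the same set $S$ of values.

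We use the following observation. If a check passes and the relevant key or label fact lies in some $\bar C_j$, then the string presented is the true key or label. This holds because $\rho^+\cup S$ consists of partial permutations.

Consider first a request for a value of $P_t$ or $P_t^{-1}$.

- If $\rho\cup S$ determines the value, the answers agree.
- If only $\rho^+$ determines it, its fact lies in some $\bar C_j\setminus V_j$. By (K), (H) and the observation, the query is direct, and hence critical.
- Otherwise both emulators sample. Their sets of choices differ in at most $F$ strings. So the samples can be coupled to agree except with probability $(2F+1)2^{-\lambda_0}$.

Now consider an Eval query that passes its checks with colors $c$. If $\mathrm{Em}(\rho)$ runs $G$, then so does $\mathrm{Em}(\rho^+)$, and we continue gate by gate. If neither runs $G$, the answers can differ only when the fact about $E(h,c)$ lies in some $\bar C_j\setminus V_j$. By (E), (H) and the observation, the query is then critical.

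In the remaining case, only $\mathrm{Em}(\rho^+)$ runs $G$. The entry is then forced in $O$, and the handle fact lies in some $\bar C_j\setminus V_j$. By (H), the facts of the presented labels are in $\bar C_j$. Their checks were not critical, so these facts are in $V_j$.

If $V_j$ has no forced entry of $h$, the query is critical of type (b). Otherwise, that entry must be $E(h,c)$, because $V_j$ has at most one label per wire of $h$. So $\mathrm{Em}(\rho)$ returns its true value. By (H) the entry is in $\bar C_j$, so $\mathrm{Em}(\rho^+)$ returns the same value and samples nothing.

The two steps together fail with probability at most $5QF\cdot2^{-\lambda_0/4}\le\alpha$. ∎

## 4 A Generic Private Learner with Few Queries

We state the main theorem in a form that covers both learning and traitor tracing. A *predictor* $\mathcal A$ takes $m$ labeled examples and a point $x$, and outputs a bit. Let $k=\lceil(m+1)^2/\alpha\rceil$. For a tuple $\mathrm z=(z_1,\dots,z_k)$, define
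$$\mathit{err}(O',\mathrm z)=\Pr\big[\mathcal A^{O'}(z_{i_1},\dots,z_{i_m},x_{i_0})\ne y_{i_0}\big].$$
The probability is over independent uniform indices $i_0,\dots,i_m\in[k]$ and the coins of $\mathcal A$.

**Definition 4.1 (Certified error).** The predictor $\mathcal A$ has *certified error* $\eta$ on $(O,\mathcal D)$ if each $z$ in the support of $\mathcal D$ can be assigned a certificate $C(z)$ so that
$$\mathop{\mathbb E}_{\mathrm z\sim\mathcal D^k}\Big[\max_{O'}\ \mathit{err}(O',\mathrm z)\Big]\le\eta .$$
The maximum is over admissible oracles in which $C(z_1),\dots,C(z_k)$ hold.

**Theorem 4.2 (Generic Private Learner).** *For every $T$-bounded predictor $\mathcal A$, there is an oracle algorithm $\mathcal A^*$ with the following properties for every admissible $O$.*

1. *It is $\epsilon$-differentially private.*
2. *Its sample size and cost, and the length and cost of its hypothesis, are $\mathrm{poly}(d,m,T,1/\alpha,1/\epsilon,\log(1/\beta))$.*
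3. *If $\mathcal A$ has certified error $\eta$ on $(O,\mathcal D)$, then with probability at least $1-\beta$ the hypothesis has error at most $\eta+4\alpha$.*

The algorithm is not given the certificates. Its parameters are
$$\theta=\frac{\alpha}{2kQ},\quad M=2\Big\lceil\frac{12B}{\theta}\Big\rceil,\quad M'=\Big\lceil\frac{8M^2}{\theta}\Big\rceil,\quad R=\Big\lfloor\frac{4B}{\theta}\Big\rfloor+1,\quad v=6TM'R,$$
together with the least $\lambda_0$ permitted by Lemma 3.3.

**Scripts.** A *script* $\sigma$ consists of:

- a position $j\in[k]$ and a bit $y$;
- a labeled example $z_l$ and a list $W_l$ for each $l\ne j$, where $W_l$ has at most $v$ purported facts of level at most $T$;
- coins for $\mathcal A$ and for the emulator;
- an index $a\in[Q]$.

To run $\sigma$ on a point $x$ with view $V$, set $z_j=(x,y)$ and $W_j=V$. Then execute $\mathcal A(z_2,\dots,z_{m+1},x_1)$ with $\mathrm{Em}(U\cup\bigcup_lW_l)$. Let $\mathrm{out}(\sigma,x,V)$ be the output. Let $\mathrm{probe}(\sigma,x,V)$ be the $a$th entry of the log, or $\bot$ if there is none. If the lists are inconsistent, these values are $0$ and $\bot$. Once $U$ is known, running a script takes no oracle queries.

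**Views.** The algorithm selects lists $\Lambda_1,\dots,\Lambda_R$ of $M'$ scripts each. They define views for every point $x$. The view $V_0(x)$ is empty. To obtain $V_i(x)$, ask $O$ the queries
$$\mathrm{probe}(\sigma,x,V_{i-1}(x)),\qquad\sigma\in\Lambda_i,$$
append the revealed facts to $V_{i-1}(x)$, and call Open where needed. Each query reveals at most $3T$ facts, and each new fact causes at most one opening. So all views have length at most $v$.

A *random $i$-script* has uniform $j$, $y$, $a$ and coins. Its examples $z_l$ are $k-1$ fresh samples, and $W_l=V_i(x_l)$.

> **The private learner $\mathcal A^*$**
>
> 1. Query $O$ to find $U$.
> 2. For $i=1,\dots,R$:
>    - (a) Build records from previously unused examples. A record consists of a fresh point $x$, its view $V_{i-1}(x)$, and the probes of $M$ independent random $(i-1)$-scripts on $(x,V_{i-1}(x))$.
>    - (b) A list $\Lambda$ of $M'$ scripts has loss 1 on a record if some query occurs at least twice among the record's probes, but is not $\mathrm{probe}(\sigma,x,V_{i-1}(x))$ for any $\sigma\in\Lambda$. Otherwise it has loss 0.
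>    - (c) Select $\Lambda_i$ from all such lists by Lemma 2.1, with accuracy $\theta/16$.
> 3. Compute the views of a further set of unused examples. Select one of the hypotheses $x\mapsto\mathrm{out}(\sigma,x,V_i(x))$, over all scripts $\sigma$ and all $0\le i\le R$. Use Lemma 2.1 with misclassification loss and accuracy $\alpha$.
> 4. Output $(\Lambda_1,\dots,\Lambda_R,\sigma,i)$.
>
> Each selection has failure probability $\beta/(R+1)$.

The quantities $k,1/\theta,M,M',R,v$ and $2^{\lambda_0}$ are polynomial in $m,T,1/\alpha$. None of them depends on the length of a script. Scripts therefore have polynomial length, and part 2 of Theorem 4.2 follows from Lemma 2.1. The other two parts are Lemmas 4.3 and 4.4.

**Lemma 4.3 (Privacy of $\mathcal A^*$).** *Algorithm $\mathcal A^*$ is $\epsilon$-differentially private.*

*Proof.* Fix $O$ and the coins used to build records. Each example belongs to one record of one selection. Changing the example leaves earlier selections unaffected. Given their outcomes, it changes one record, and so changes the probability of each outcome of its own selection by a factor of at most $e^\epsilon$. Later steps depend on the example only through that outcome. ∎

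**Lemma 4.4 (Utility of $\mathcal A^*$).** *If $\mathcal A$ has certified error $\eta$, then with probability at least $1-\beta$ the hypothesis of $\mathcal A^*$ has error at most $\eta+4\alpha$.*

*Proof.* Given the earlier outcomes, the records of each selection are i.i.d. So with probability at least $1-\beta$, every selection meets its accuracy guarantee. Assume this happens, and fix the selected lists.

For $0\le i\le R$, define *experiment $i$* as follows. Draw $\mathrm z\sim\mathcal D^k$, and run $\mathcal A(z_2,\dots,z_{m+1},x_1)$ with $\mathrm{Em}(U\cup\bigcup_lV_i(x_l))$. Let $H_i$ be the probability that the log contains a query critical for some pair $(C(z_l),V_i(x_l))$. Let
$$\Phi_i=\mathop{\mathbb E}_{z\sim\mathcal D}\Phi(C(z),V_i(x)).$$

**Claim 4.5.** *If $i<R$ and $H_i>\alpha$, then $\Phi_{i+1}\ge\Phi_i+\theta/4$.*

We prove the claim below. Since $0\le\Phi_i\le B$ and $R\theta/4>B$, it gives some $i$ with $H_i\le\alpha$.

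Apply Lemma 3.3 in experiment $i$. The distribution of $O'$ is symmetric in $z_1,\dots,z_k$, and these are i.i.d. So the expected error of $\mathcal A^{O'}(z_2,\dots,z_{m+1},x_1)$ is unchanged if we use random distinct indices in place of $1,\dots,m+1$. Independent indices are distinct except with probability $(m+1)^2/k\le\alpha$. By Definition 4.1, the expected error is at most $\eta+\alpha$.

The emulated run therefore errs with probability at most $(\eta+\alpha)+\alpha+H_i\le\eta+3\alpha$. This run is the execution, on the point $x_1$, of a random $i$-script with $j=1$. By averaging, some fixed script has error at most $\eta+3\alpha$. Step 3 loses at most another $\alpha$. ∎

*Proof of Claim 4.5.* Let $p_x(q)$ be the probability that a random $i$-script has probe $q$ on $(x,V_i(x))$. Call a query $q$ *heavy* for $x$ if $p_x(q)\ge\theta/(6B)$.

We first show that $\Lambda_{i+1}$ finds the heavy queries of most points. A list of $M'$ independent random $i$-scripts has expected loss at most
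$$\mathop{\mathbb E}_x\sum_q\binom M2p_x(q)^2\,(1-p_x(q))^{M'}\le\frac{M^2}{2M'}\le\frac\theta{16},$$
since $p(1-p)^{M'}\le1/M'$. So the selected list has expected loss at most $\theta/8$.

A given heavy query occurs in both halves of a record's $M$ probes with probability at least $1-2e^{-2}>1/2$. It follows that
$$\Pr_x[\Lambda_{i+1}\text{ misses some query that is heavy for }x]\le\theta/4.\tag{1}$$

Next we show that many examples have a heavy critical query. Let $K(z)$ be the set of critical queries for $(C(z),V_i(x))$. Run a random $i$-script on the point $x$ of a random example $z$. With probability $1/2$, the script's bit equals the label of $z$. In that case the run is experiment $i$, with $z$ in a uniform position. The index $a$ picks any given log entry with probability $1/Q$. Thus
$$\mathop{\mathbb E}_z\,p_x(K(z))\ge\frac{H_i}{2kQ}>\theta .$$

So $p_x(K(z))\ge\theta/2$ with probability at least $\theta/2$ over $z$. Since $|K(z)|\le3B$, each such $z$ has a heavy critical query.

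By (1), with probability at least $\theta/4$ a critical query is asked in forming $V_{i+1}(x)$. By Lemma 3.2, the potential then increases by at least 1, and it never decreases. ∎

*Remark 4.6 (Running time).* Suppose $\mathcal A$ runs in polynomial time, possibly with a PSPACE oracle. Then the same is true of the hypothesis, and of every step of $\mathcal A^*$ except the selections.

The selections can be made with a PSPACE oracle that does not involve $O$. Take $\epsilon$ rational and use weights $(1+\epsilon/4)^{-\text{total loss}}$, which give $\epsilon/2$-privacy. Scale the weights to integers. Their partial sums are computable in polynomial space. Reducing a sufficiently long random integer modulo their total samples each candidate with the right probability up to a factor $e^{\epsilon/4}$. The result is $\epsilon$-private, and only the constant in Lemma 2.1 changes.

## 5 Implications for Learning and Cryptography

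### 5.1 Private Learning

**Theorem 5.1.** *Let $\mathsf{Ev}$ and $\mathcal L$ be polynomial-time oracle algorithms such that $\mathcal L^O$ is an efficient PAC (resp. agnostic) learner for $\mathcal C^O$ for every admissible $O$. Then a single algorithm of polynomial cost privately PAC (resp. agnostically) learns $\mathcal C^O$ for every admissible $O$. Its hypotheses run in polynomial time.*

*Proof.* Let $\mathcal A$ run $\mathcal L$, with error and failure parameters both equal to $\alpha$, and evaluate the resulting hypothesis. Let $T$ bound the running times of $\mathcal A$ and $\mathsf{Ev}$.

Given $O$ and $\mathcal D$, let $\phi$ describe a concept of error $OPT$. Let $C(z)$ be the facts revealed by the computation $\mathsf{Ev}^O(\phi,x)$.

Suppose $C(z_1),\dots,C(z_k)$ hold in $O'$. Then $\phi$ labels $x_1,\dots,x_k$ in the same way under $O'$ as under $O$. Apply the guarantee of $\mathcal L^{O'}$ to the uniform distribution on $z_1,\dots,z_k$. In the PAC case, this distribution is realizable under $O'$. We find that $\mathit{err}(O',\mathrm z)$ is at most $2\alpha$ plus the fraction of the $z_j$ that $\mathsf{Ev}^O(\phi,\cdot)$ misclassifies.

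So $\mathcal A$ has certified error $OPT+2\alpha$. Theorem 4.2 gives error $OPT+6\alpha$, and we rescale $\alpha$. ∎

**Corollary 5.2.** *Let $\mathsf{Ev}$ and $\mathcal L$ be as above. No polynomial-time reduction can, for every admissible $O$, break one of the four primitives given $O$ and black-box access to an arbitrary private learner for $\mathcal C^O$ with polynomial-time hypotheses.*

*Proof.* Combining the reduction with the learner of Theorem 5.1 gives an adversary of polynomial cost. By Lemma A.1, it has negligible advantage for almost every random oracle. ∎

The next theorem also covers proofs that use the code of the private learner, provided that they relativize.

**Theorem 5.3.** *There is an admissible $O$ such that both of the following hold relative to $O$ and PSPACE.*

1. *Every polynomially evaluable class that is efficiently PAC (resp. agnostically) learnable is also efficiently privately PAC (resp. agnostically) learnable.*
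2. *There is an infinite set of levels on which the four primitives are secure against all probabilistic polynomial-time adversaries.*

*Proof.* Enumerate all adversaries, and all pairs $(\mathsf{Ev},\mathcal L)$ in each of the two learning models. All machines carry polynomial clocks. We fix $O$ on longer and longer initial segments of levels. Stage $e$ has two steps.

First, suppose the $e$th pair fails to learn under some admissible extension of the current segment. The failure depends on finitely many levels, and we fix those levels as in that extension. If there is no such extension, we do nothing.

Second, take a large unused level $\lambda$ divisible by 4. Fill in at random all remaining levels that the first $e$ adversaries can reach at security parameter $\lambda$. By Lemma A.1, some outcome gives each of them advantage at most $2^{-\lambda/10}$ in every game. Fix that outcome. This proves part 2.

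Suppose a pair learns under the final oracle. Then it learns under every admissible extension of some finite segment. The proof of Theorem 4.2 uses only oracles $O'$ that agree with $O$ up to level $\lambda_0$. We may increase $\lambda_0$ to cover that segment, so the proof of Theorem 5.1 applies. By Remark 4.6, the resulting private learner is efficient. ∎

### 5.2 Traitor Tracing

A traitor tracing scheme for $N$ users has four algorithms besides its tracer. Setup produces a master key, KeyGen produces the key of a given user, Enc encrypts a bit, and Dec decrypts with a user key. Any public parameters are included in the keys. The scheme is *perfectly correct* if every user decrypts correctly, for all coins and all admissible oracles.

A *pirate* obtains the keys of a coalition, together with sample ciphertexts and their plaintexts. It outputs a decoder. If the decoder is useful, the tracer must name a member of the coalition.

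**Theorem 5.4.** *There is an absolute constant $c$ with the following property. Suppose the four algorithms of a perfectly correct scheme run in time $T\ge2$. Then there is a pirate of cost $T^c$, using at most $T^c$ keys, such that for every admissible $O$:*

1. *With probability at least $0.9$, its decoder runs in time $T^c$ and decrypts a fresh encryption of a random bit with probability at least $0.9$.*
2. *No tracer names a member of its coalition with probability greater than $T^c/N$. This holds even if the tracer is unbounded and sees $O$, all the keys, and the decoder's description.*

*Proof.* Fix $O$, the run of Setup, and the runs that generate the $N$ user keys. Define $\mathcal D$ as an equal mixture of two kinds of examples, marked by kind and padded to a common length:

- the key of a uniformly random user, with label 0;
- a fresh encryption of a random bit $b$, with label $b$.

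The certificate of an example consists of the facts revealed by Setup and by a run of KeyGen or Enc that produces the example. Its cost is at most $2T$.

Take $m=7$ and $\alpha=1/200$. The predictor outputs 0 on a key. On a ciphertext, it decrypts using the first key among its $m$ examples.

If the certificates hold in $O'$, then all the keys and ciphertexts are legitimate under $O'$, for the same master key. By perfect correctness, the predictor can err only when it receives no key. Its certified error is therefore at most $2^{-m}+m^2/k\le2^{-7}+\alpha$.

The pirate draws $n=\mathrm{poly}(T)$ examples and runs $\mathcal A^*$ with $\epsilon=1$ and $\beta=0.1$. With probability at least $0.9$, the hypothesis has error at most $2^{-7}+5\alpha<0.05$ on $\mathcal D$. Its error on ciphertexts is then below $0.1$. This proves part 1.

Part 2 follows the argument of [10]. For each $j\in[n]$, draw a uniform user $i_j$ in advance, to be used if the $j$th example is a key. Suppose we replace the $j$th example by a fixed string. The decoder is then independent of $i_j$, so the tracer names $i_j$ with probability at most $1/N$. By privacy, it names $i_j$ with probability at most $e/N$ in the real experiment. A union bound over $j$ gives $en/N$. ∎

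A tracer that succeeds with constant probability thus forces $T=\Omega(N^{1/c})$. The pirate has polynomial cost, so by Lemma A.1 no black-box reduction can use it to break the underlying primitives.

## A Security of the Primitives

We consider four standard games at a level $\lambda$ divisible by 4. The adversary tries to do one of the following:

- invert the trapdoor permutation on a random point;
- find a collision in the hash function;
- guess a bit encrypted to an identity $\mathit{id}^*$ whose key it has not requested;
- distinguish garblings of two circuit–input pairs of its choice, with equal input lengths and equal outputs, given one label per wire.

Let $\mathrm{Adv}(O)$ be the success probability in the first two games, and the signed advantage in the last two. The argument below is routine lazy sampling.

**Lemma A.1.** *Fix the permutations and free entries outside level $\lambda$ arbitrarily. At level $\lambda$, let the permutations be uniform and the free entries be $\bot$. In each game, an adversary with cost at most $K$ and at most $K$ key requests satisfies*
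$$\mathbb E[\mathrm{Adv}(O)^2]\le\mathrm{poly}(K,\lambda)\cdot2^{-\lambda/4}.$$
*If every level is random in this way, then any fixed adversary with polynomial $K$ has negligible advantage for almost every $O$.*

*Proof.* Give the adversary the fixed tables. It can then answer all its queries using $O(K)$ queries of level $\lambda$. Sample that level lazily. When the adversary calls Eval on a handle other than the challenge, also give it the handle's preimage. Allow any $\mathrm{poly}(K,\lambda)$ facts to be known before the game begins.

Call an execution *bad* if one of the following happens:

- The challenger's fresh index $p$ or handle $h$ occurs in a previously known fact.
- A Fwd query of the adversary, possibly a check, or a previously known fact has one of the challenger's secrets as its input. The secrets are the trapdoor, the preimage of the challenge, and the string $u$ used for garbling.
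- A freshly sampled answer to the adversary's Fwd query is an identity, is a string $\langle i,b\rangle$, or shares its first $\lambda/2$ bits with another known value.

Each secret has at least $\lambda/4$ random bits. Until the execution is bad, the adversary has only ruled out polynomially many values for it. So a bad execution has probability at most $\delta=\mathrm{poly}(K,\lambda)\cdot2^{-\lambda/4}$.

Suppose the execution is not bad. Then the adversary passes no Inv check for the tags $(\mathsf a,p)$, $((\mathsf a,p),\mathit{id}^*)$ or $(\mathsf g,h)$, and no Open check for $h$. It can evaluate $h$ only on the labels it was given, which yields the common output or $\bot$. The colors of those labels are uniform because of $\mu$.

We may assume that the adversary queries its own output, so it finds neither a preimage nor a collision. In the last two games, its view is independent of the challenge bit until the execution becomes bad. Its average advantage is therefore $O(\delta)$ in absolute value.

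Now play the game twice with the same oracle and independent coins. Condition on the first execution, which fixes polynomially many facts. The bound above applies to the second execution, so $\mathbb E[\mathrm{Adv}(O)^2]=O(\delta)$. The last statement follows from Markov's inequality and the Borel–Cantelli lemma. ∎
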